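# Global dynamics of regression with censored data when the imputations are updated in an arbitrary order

Claude

*Autonomous unpublished manuscript*

## Abstract

Rivero, Castillo, Zufiria and Valdés proved that alternating modal imputation with least squares converges to a unique point, provided that all the grouped data are imputed at every step and the nongrouped data alone identify the parameter. We study the algorithm without either requirement, assuming only that the complete design has full column rank. For every order of updating, the sequence of estimates has finite length. If each grouped datum is updated infinitely often, the limit is an equilibrium of the original system, and the error decreases geometrically with the number of completed sweeps, however long these are. The constants depend only on the number of regressors and on one spectral parameter of the design, and not otherwise on the sample size. We determine when the limit is unique, and show that the length bound must grow at least exponentially with the number of regressors. Under the original rank condition, the bounds also hold for mean and median imputation with a positive log-concave error density.

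*Keywords:* Global dynamics; Censored data; Imputation; Incremental EM algorithm; Free-steering relaxation

## 1. Introduction

This paper deals with an iterative procedure for fitting a linear model when some responses are only known to lie in given intervals. The procedure [2,15] replaces each of these responses by its conditional mode and then applies ordinary least squares (OLS). Versions based on medians and means appear in [3,16]. The main result of Rivero, Castillo, Zufiria and Valdés [15, Theorem 3] is global convergence to a unique point. It rests on a contraction argument, which requires the nongrouped rows of the design to have full rank and all the imputations to be renewed together.

Both requirements are restrictive when the data come from several sources. There may be no exact observations, and some sources may be consulted much more often than others, as in the incremental EM algorithm [14]. With partial updating the contraction is lost, since one step can move the estimate away from the set of equilibria.

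The procedure is a block coordinate descent for a convex quadratic function on a box, so general theory goes some way beyond [15]. With simultaneous updating it is a method of alternating projections, which converges without the rank condition [6]. The error bound theory of Luo and Tseng [11,12], and its global form [18], give linear convergence of the iterates for such degenerate problems when every coordinate is visited within a fixed number of steps.

For an unrestricted order, convergence of relaxation is classical when the Hessian is positive definite [17]. In the degenerate case, the results of Hundal and Deutsch [9] and Kiwiel [10] concern the variables of a strictly convex dual problem. Here these are the residuals, which do not determine the estimate. The closest results on finite length are those of Güntürk and Thao [7], for unrestricted products of relaxed projections onto subspaces, and of Bauschke and Tung [4], for polyhedral cones. A partial imputation step is not a projection of that kind, and their hypotheses involve a fixed finite family of sets. Convexity alone is not sufficient, as even cyclic coordinate descent may fail to converge for a smooth convex function [5].

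Our contribution is a convergence theorem which needs neither the rank condition nor a bound on the waiting times. It gives finite length and a geometric rate per sweep, with constants in which the number of coordinates does not appear. We know of no earlier result giving either the convergence of the estimates in this generality or this uniformity. The usual tool for unrestricted products is an induction on the number of operators, which goes back to Amemiya and Ando [1] and is also used in [7]. We replace it by an induction on the total leverage of the updated observations, which never exceeds the number of regressors.

Section 2 describes the model and the algorithm. Section 3 formulates the system as a descent process and identifies its equilibria. The stability analysis is carried out in Section 4 and extended to other imputation rules in Section 5. Section 6 contains examples and a lower bound, and Section 7 some concluding remarks.

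## 2. The model and the scheduled dynamic system

Consider the model
$$z_i=a^{\mathrm t}x_i+v_i,\qquad i\in I=\{1,\dots,n\},$$
where $a\in\mathbb R^m$ and the errors have a density $f$ which is unimodal about zero. The matrix $X$ with rows $x_i^{\mathrm t}$ is assumed to have rank $m$. For $i\in I^{ng}$ the value $z_i$ is observed. For $i\in I^g=I\setminus I^{ng}\ne\emptyset$ we only know that $z_i\in(l_i,u_i]$, where the endpoints may be infinite. The set $I^{ng}$ may be empty.

Let $C_i=\{z_i\}$ for $i\in I^{ng}$ and $C_i=[l_i,u_i]\cap\mathbb R$ for $i\in I^g$. If the fitted value is $\mu$, the conditional mode of the $i$th response is the point $g_i(\mu)$ of $C_i$ nearest to $\mu$. With $z(a)=(g_i(x_i^{\mathrm t}a))_{i\in I}$, the system of [15] is
$$a_{k+1}=T(a_k),\qquad T(a)=(X^{\mathrm t}X)^{-1}X^{\mathrm t}z(a).\tag{1}$$
An *equilibrium* is a fixed point of $T$. The *rank condition* of [15] is that $(X^{\mathrm t}X)^{ng}=\sum_{i\in I^{ng}}x_ix_i^{\mathrm t}$ be positive definite.

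A *schedule* is any sequence $J_0,J_1,\dots$ of subsets of $I^g$. It defines the following algorithm.

*Initialisation:* Choose $y^0\in\mathcal Z=\prod_i C_i$.

*Iteration:* Given $y^k$, perform two steps.

- (OLS step) Put $a_k=(X^{\mathrm t}X)^{-1}X^{\mathrm t}y^k$.
- (Modal step on $J_k$) Put
$$y_i^{k+1}=\begin{cases}g_i(x_i^{\mathrm t}a_k)&\text{if }i\in J_k,\\ y_i^k&\text{otherwise.}\end{cases}\tag{2}$$

System (1) is the case $J_k=I^g$. A schedule is *fair* if each $i\in I^g$ belongs to infinitely many $J_k$. A *window* is a finite set $W$ of consecutive steps, and $J(W)=\bigcup_{k\in W}J_k$. A *sweep* is a window with $J(W)=I^g$. We denote by $\nu(k)$ the largest number of disjoint sweeps in $\{0,\dots,k-1\}$.

## 3. Descent formulation of the system

For $O\subseteq I^g$, let $X_O$ consist of the rows indexed by $O$, and let
$$B(O)=(X^{\mathrm t}X)^{-1}X_O^{\mathrm t}X_O.$$
The linear subsystems of [15, Theorem 1] have matrices of this form. Their eigenvalues lie in $[0,1]$. We define
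$$\tau=\max\{\mu<1:\ \mu\text{ is an eigenvalue of }B(O)\text{ for some }O\subseteq I^g\},\qquad\lambda=1-\tau.$$
Thus $0<\lambda\le1$ for every design. Under the rank condition, $\tau$ is the spectral radius of $B(I^g)$.

As in [15], we replace $X$ by $X(X^{\mathrm t}X)^{-1/2}$ and $a$ by $(X^{\mathrm t}X)^{1/2}a$. This changes neither $\tau$ nor the fitted values, so in the proofs we assume $X^{\mathrm t}X=\mathrm{Id}$. The leverages are then $h_i=\|x_i\|^2$. We write $h(J)=\sum_{i\in J}h_i$, so that $h(I)=m$.

Let $Q=\mathrm{Id}-XX^{\mathrm t}$, an orthogonal projector. By the definition of $\lambda$, for every $O\subseteq I^g$ the nonzero eigenvalues of
$$Q_{OO}=\mathrm{Id}-X_OX_O^{\mathrm t}\qquad\text{and}\qquad\sum_{i\notin O}x_ix_i^{\mathrm t}=\mathrm{Id}-B(O)\tag{3}$$
are at least $\lambda$.

Let $\varphi_i$ be zero on $C_i$ and $+\infty$ elsewhere, and put
$$\Phi(y)=\tfrac12\|Qy\|^2+\sum_i\varphi_i(y_i).$$
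For $y\in\mathcal Z$ and $J\subseteq I^g$, let $\mathcal Z_J(y)$ be the set of points of $\mathcal Z$ which agree with $y$ outside $J$. Its image under $Q$ is a polyhedron, so $\Phi$ attains its minimum on $\mathcal Z_J(y)$. Define $e_J(y)\ge0$ by
$$e_J(y)^2=2\Big(\Phi(y)-\min_{\mathcal Z_J(y)}\Phi\Big),\qquad e=e_{I^g}.$$
In particular, $e(y)^2$ is the excess of the residual sum of squares of $y$ over its least possible value.

The number $\mu-g_i(\mu)$ is a subgradient of $\varphi_i$ at $g_i(\mu)$. Suppose that $y_i=g_i(\mu_i)$ for $i\in J$, and let $a=X^{\mathrm t}y$. Since $(Qy)_i=y_i-x_i^{\mathrm t}a$, expanding the square gives, for all $y'\in\mathcal Z_J(y)$,
$$\Phi(y')\ge\Phi(y)+\sum_{i\in J}(\mu_i-x_i^{\mathrm t}a)(y_i'-y_i)+\tfrac12\|Q(y'-y)\|^2.\tag{4}$$
The next theorem collects some elementary consequences.

**Theorem 1.** *Let $y\in\mathcal Z$, $a=X^{\mathrm t}y$ and $J\subseteq I^g$.*

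(a) *If $y+d$ results from $y$ by a modal step on $J$, then $\Phi(y+d)\le\Phi(y)-\frac12\|d\|^2$.*

(b) *The vector $y$ minimises $\Phi$ on $\mathcal Z_J(y)$ if and only if $y_i=g_i(x_i^{\mathrm t}a)$ for all $i\in J$. In that case $\|Q(y'-y)\|\le e_J(y')$ for all $y'\in\mathcal Z_J(y)$.*

(c) *An equilibrium $\hat a$ exists. With $I^*=I^{ng}\cup\{i:x_i^{\mathrm t}\hat a\notin C_i\}$, the set of all equilibria is*
$$\mathcal A=\{\beta:\ x_i^{\mathrm t}\beta=x_i^{\mathrm t}\hat a\ \ (i\in I^*),\quad x_i^{\mathrm t}\beta\in C_i\ \ (i\notin I^*)\}.$$

**Proof.** Apply (4) at $y+d$, with $\mu_i=x_i^{\mathrm t}a$ and $y'=y$. It gives
$$\Phi(y)-\Phi(y+d)\ge\|X^{\mathrm t}d\|^2+\tfrac12\|Qd\|^2\ge\tfrac12\|d\|^2.$$
This proves (a) and the necessity in (b). The rest of (b) is (4) with a vanishing linear term.

By (b), the equilibria are the points $X^{\mathrm t}\hat y$, where $\hat y$ minimises $\Phi$, and all minimisers have the same residual $\hat r=Q\hat y$. Since $X^{\mathrm t}\hat r=0$, a point $\beta$ is an equilibrium exactly when $z(\beta)-X\beta=\hat r$. The equation $g_i(\mu)-\mu=\hat r_i$ determines $\mu$ if $i\in I^*$, and otherwise means that $\mu\in C_i$. □

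## 4. Global stability under an arbitrary schedule

We shall show that the total movement in any window is controlled by the first update of each observation in that window. The convergence theorem will follow from this.

We begin with three estimates which do not depend on the values held fixed. The second is an error bound of the kind studied in [8,11,18], with an explicit constant. Let $\Pi_J$ be the orthogonal projector onto the span of $\{x_i:i\in I\setminus J\}$.

**Lemma 1.** *Let $y\in\mathcal Z$, $a=X^{\mathrm t}y$ and $J\subseteq I^g$.*

(a) *For $y'\in\mathcal Z_J(y)$, we have $\|\Pi_JX^{\mathrm t}(y-y')\|\le\lambda^{-1/2}(e_J(y)+e_J(y'))$.*

(b) *If $y_i=g_i(\mu_i)$ for $i\in J$, then $e_J(y)^2\le\lambda^{-1}\sum_{i\in J}(\mu_i-x_i^{\mathrm t}a)^2$.*

(c) *If $d$ vanishes on $J$ and $y+d\in\mathcal Z$, then $e_J(y+d)\le e_J(y)+\lambda^{-1/2}\|X^{\mathrm t}d\|$.*

**Proof.** (a) For $i\notin J$, the $i$th component of $Q(y-y')$ is $-x_i^{\mathrm t}X^{\mathrm t}(y-y')$. Hence (3) gives
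$$\lambda^{1/2}\|\Pi_JX^{\mathrm t}(y-y')\|\le\|Q(y-y')\|.$$
Now compare both vectors with a minimiser, using Theorem 1(b).

(b) Among the minimisers of $\Phi$ on $\mathcal Z_J(y)$, let $\hat y$ be the nearest to $y$, and put $v=\hat y-y$. We claim that
$$\|Qv\|^2\ge\lambda\|v\|^2.\tag{5}$$
Assume $v\ne0$. Consider the closed cone of vectors $\xi$ such that $\xi_iv_i\ge0$ for all $i$, and $\xi_i=0$ whenever $v_i=0$. If a nonzero $\xi$ in this cone satisfied $Q\xi=0$, then $\hat y-\delta\xi$ would be a nearer minimiser for small $\delta>0$, because each of its components lies between those of $y$ and $\hat y$.

Therefore the minimum of $\xi^{\mathrm t}Q\xi$ over the unit vectors of the cone is positive. A vector attaining it, with support $O\subseteq J$, is a local minimiser of the Rayleigh quotient of $Q_{OO}$. The minimum is thus a positive eigenvalue of $Q_{OO}$, and (5) follows from (3).

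Put $\gamma=(\mu_i-x_i^{\mathrm t}a)_{i\in J}$. Then (4) and (5) yield
$$e_J(y)^2\le2\|\gamma\|\|v\|-\lambda\|v\|^2\le\|\gamma\|^2/\lambda.$$

(c) Let $y'\in\mathcal Z_J(y)$. The vectors $d$ and $y-y'$ have disjoint supports, so
$$\Phi(y+d)-\Phi(y'+d)=\Phi(y)-\Phi(y')-(X^{\mathrm t}d)^{\mathrm t}X^{\mathrm t}(y-y').$$
Moreover, $X^{\mathrm t}d$ lies in the range of $\Pi_J$. With $\eta=\lambda^{-1/2}\|X^{\mathrm t}d\|$, part (a) bounds twice this expression by
$$e_J(y)^2-e_J(y')^2+2\eta\big(e_J(y)+e_J(y')\big)\le(e_J(y)+\eta)^2.$$
Maximising over $y'$ proves (c). □

Fix now a trajectory of (2), and put $d^k=y^{k+1}-y^k$. An *update* of a window $W$ is a pair $(i,k)$ with $k\in W$ and $i\in J_k$. Its *length* is $\|x_i\|\,|d_i^k|$. It is a *first* update of $W$ if $i$ is not updated at an earlier step of $W$, and a *repeated* update otherwise.

Let $L(W)$ be the total length of all the updates of $W$, and $F(W)$ that of its first updates. Since $a_{k+1}-a_k=X^{\mathrm t}d^k$,
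$$\sum_{k\in W}\|a_{k+1}-a_k\|\le L(W).\tag{6}$$

**Lemma 2.** *Let $M=5\lambda^{-1}\exp(4m/\lambda^2)$. For every window $W=\{s,\dots,s'-1\}$,*
$$\sum_{(i,k)\text{ repeated}}(d_i^k)^2\le M^2F(W)^2,\qquad\|\Pi_{J(W)}(a_{s'}-a_s)\|\le MF(W).$$

**Proof.** Write $F=F(W)$ and
$$V_k=J_s\cup\dots\cup J_{k-1},\qquad N_k=J_k\setminus V_k,\qquad c_k=4h(N_k)/\lambda^2.$$
The sets $N_k$ are disjoint, so $\prod_{k\in W}(1+c_k)\le G^2$, where $G=\exp(2m/\lambda^2)$. Split $d^k=r^k+w^k$, with $r^k$ supported in $V_k$ and $w^k$ in $N_k$. Put
$$\varepsilon_k=e_{V_k}(y^k),\qquad\eta_k=\lambda^{-1/2}\|X^{\mathrm t}w^k\|.$$
Then $\varepsilon_s=0$ and $\sum_{k\in W}\eta_k\le\lambda^{-1/2}F$.

The vector $y^k+r^k$ results from a modal step on $J_k\cap V_k$. Theorem 1(a) gives $e_{V_k}(y^k+r^k)^2\le\varepsilon_k^2-\|r^k\|^2$. Hence $\|r^k\|\le\varepsilon_k$ and $\|a_{k+1}-a_k\|\le\varepsilon_k+\eta_k$. Also, by Lemma 1(c),
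$$e_{V_k}(y^{k+1})^2\le(\varepsilon_k+\eta_k)^2-\|r^k\|^2.\tag{7}$$

Next we enlarge $V_k$ to $V_{k+1}$. Let $\hat y$ minimise $\Phi$ on $\mathcal Z_{V_k}(y^{k+1})$, and let $\hat a=X^{\mathrm t}\hat y$. By Lemma 1(a) and (7),
$$\|\Pi_{V_k}(a_k-\hat a)\|\le\|a_k-a_{k+1}\|+\lambda^{-1/2}e_{V_k}(y^{k+1})\le2\lambda^{-1/2}(\varepsilon_k+\eta_k).$$
We have $\hat y_i=g_i(x_i^{\mathrm t}\hat a)$ on $V_k$ and $\hat y_i=g_i(x_i^{\mathrm t}a_k)$ on $N_k$. For $i\in N_k$, the vector $x_i$ is in the range of $\Pi_{V_k}$. Thus Lemma 1(b) gives
$$e_{V_{k+1}}(\hat y)^2\le c_k(\varepsilon_k+\eta_k)^2.$$
Since $\varepsilon_{k+1}^2=e_{V_k}(y^{k+1})^2+e_{V_{k+1}}(\hat y)^2$, we obtain
$$\varepsilon_{k+1}^2+\|r^k\|^2\le(1+c_k)(\varepsilon_k+\eta_k)^2.$$
The numbers $\sigma_k=(\varepsilon_k^2+\sum_{s\le j<k}\|r^j\|^2)^{1/2}$ therefore satisfy $\sigma_{k+1}\le(1+c_k)^{1/2}(\sigma_k+\eta_k)$. It follows that
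$$\sigma_k\le G\lambda^{-1/2}F,\qquad s\le k\le s',\tag{8}$$
which proves the first inequality.

For the second, let $D_k=F+\|\Pi_{V_k}(a_k-a_s)\|$. Fix $k$ and put
$$\bar y=y^s+\sum_{s\le j<k}w^j,\qquad\bar a=X^{\mathrm t}\bar y.$$
Then $\bar y\in\mathcal Z_{V_k}(y^k)$ and $\|\bar a-a_s\|\le F$. If $i\in N_j$ with $j<k$, then $\bar y_i=g_i(x_i^{\mathrm t}a_j)$ and $|x_i^{\mathrm t}(a_j-\bar a)|\le\|x_i\|D_j$. By Lemma 1(b),
$$e_{V_k}(\bar y)^2\le\lambda^{-1}\sum_{s\le j<k}h(N_j)D_j^2.$$
Lemma 1(a) gives $D_k\le2F+\lambda^{-1/2}(\varepsilon_k+e_{V_k}(\bar y))$. Together with (8), this yields
$$D_k^2\le18G^2\lambda^{-2}F^2+\sum_{s\le j<k}c_jD_j^2.$$
By induction,
$$D_k^2\le18G^2\lambda^{-2}F^2\prod_{s\le j<k}(1+c_j)\le M^2F^2.\qquad\square$$

**Corollary 1.** *A collection of repeated updates of $W$, in which each index occurs at most $K$ times, has total length at most $M\sqrt{Km}\,F(W)$. Every window $W'\subseteq W$ satisfies $F(W')\le M_1F(W)$, where $M_1=1+M\sqrt m$.*

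**Proof.** The first assertion follows from Lemma 2 and the Cauchy–Schwarz inequality. For the second, separate the first updates of $W'$ according to whether they are first or repeated in $W$, and take $K=1$. □

The next lemma is the central step. Cutting a window creates new first updates. If the pieces omit little leverage, the resulting loss is bounded independently of the number of pieces. Put
$$K=\lceil4mM^2\rceil,\qquad\delta=\frac1{12MM_1(K+2)}.$$

**Lemma 3.** *Let a window $W$ be divided into consecutive windows $W_1,\dots,W_p$ such that $h(J(W)\setminus J(W_j))\le\delta$ for $j<p$. Then*
$$\sum_{j=1}^pF(W_j)\le2(K+2)F(W).$$

**Proof.** Call a first update of $W_j$ *new* if it is a first update of $W$. Call it *recent* if the preceding update of the same index lies in $W_{j-1}$, and *late* in the remaining case. Let $\alpha_j$, $\rho_j$ and $\beta_j$ be the total lengths of these three classes, and let $\alpha$, $\rho$ and $\beta$ be their sums over $j$. Then $\alpha=F(W)$, and the quantity to be bounded is $\Sigma=\alpha+\rho+\beta$. For $j\notin\{1,\dots,p\}$ we take $W_j$ to be empty.

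We first bound $\rho$. Let $U_j=W_j\cup\dots\cup W_{j+K}$. The recent updates of $W_{j+1},\dots,W_{j+K}$ are repeated in $U_j$, and each index occurs at most $K$ times among them. Hence
$$F(U_j)\le\rho_j+\sum_{l=j}^{j+K}(\alpha_l+\beta_l)$$
and, by Corollary 1,
$$\sum_{l=j+1}^{j+K}\rho_l\le M\sqrt{Km}\,F(U_j)\le\frac K2F(U_j).$$
Summing over all integers $j$ gives $2\rho\le\rho+(K+1)(\alpha+\beta)$. Therefore
$$\Sigma\le(K+2)(\alpha+\beta).\tag{9}$$

We now bound $\beta$. Let $(i,k)$ be a late update of $W_j$, and let the preceding update of $i$ take place at step $k'\in W_{j'}$. Then $j'\le j-2$. Since $g_i$ is 1-Lipschitz,
$$|d_i^k|\le|x_i^{\mathrm t}(a_k-a_{k'})|.$$
Step $k'$ moves the estimate by at most $F(\{k'\})\le M_1F(W_{j'})$. The index $i$ is not updated in the windows $\{k'+1,\dots,k-1\}\cap W_l$. By Lemma 2 and Corollary 1, each of these changes $x_i^{\mathrm t}a$ by at most $\|x_i\|MM_1F(W_l)$. Consequently,
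$$\|x_i\|\,|d_i^k|\le2MM_1h_i\sum_{l=j'}^jF(W_l).\tag{10}$$

Fix $l$, and consider the late updates for which $j'\le l\le j$. For each of them, some $l'\in\{l-1,l,l+1\}$ lies strictly between $j'$ and $j$. Then $l'<p$ and $i\in J(W)\setminus J(W_{l'})$. The pair $(i,l')$ determines the update, which is the earliest update of $i$ after $W_{l'}$. So the corresponding leverages $h_i$ add up to at most $3\delta$.

Summing (10), we find
$$\beta\le6MM_1\delta\,\Sigma=\frac{\Sigma}{2(K+2)}.$$
Substitution in (9) finishes the proof. □

**Theorem 2.** *There is a constant $A>0$, depending only on $m$ and $\tau$, such that $L(W)\le AF(W)$ for every window of every trajectory.*

**Proof.** Define $A_0=0$ and $A_{q+1}=2(K+2)(A_q+M_1)$. We prove by induction that
$$h(J(W))\le q\delta\quad\Longrightarrow\quad L(W)\le A_qF(W).$$
For $q=0$ all the updated rows vanish, and $L(W)=0$.

Suppose that $h(J(W))\le(q+1)\delta$. Cut $W$ from left to right, closing each piece $W_j$ at the first step at which $h(J(W_j))$ exceeds $q\delta$. The last piece may fail to reach this level. The hypothesis of Lemma 3 is then satisfied.

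Removing the last step $k$ from $W_j$ leaves a window $W_j'$, possibly empty, with $h(J(W_j'))\le q\delta$ and $F(W_j')\le F(W_j)$. The induction hypothesis and Corollary 1 give
$$L(W_j)=L(W_j')+F(\{k\})\le(A_q+M_1)F(W_j).$$
Lemma 3 now yields $L(W)\le A_{q+1}F(W)$. Since every window has $h(J(W))\le m$, we may take $A=A_{\lceil m/\delta\rceil}$. □

We can now state the main result, in the original coordinates.

**Theorem 3.** *Let $X$ have rank $m$. There are constants $C<\infty$ and $\theta\in(0,1)$, depending only on $m$ and $\tau$, such that the following hold for all responses and grouping intervals.*

(a) *For every $y^0\in\mathcal Z$, every schedule and every $k\ge0$,*
$$\sum_{j=k}^\infty\|X(a_{j+1}-a_j)\|\le C\,\theta^{\nu(k)}e(y^0).\tag{11}$$
*In particular, $a_k$ has a limit $a_\infty$, and $\|X(a_k-a_\infty)\|$ obeys the same bound.*

(b) *If the schedule is fair, then $a_\infty$ is an equilibrium of (1) and $y^k\to z(a_\infty)$.*

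(c) *Let $\hat a$ and $I^*$ be as in Theorem 1. The limit is the same for all initial vectors and all fair schedules if and only if $v=0$ is the only solution of*
$$x_i^{\mathrm t}v=0\ \ (i\in I^*),\qquad x_i^{\mathrm t}v\ge0\ \ (x_i^{\mathrm t}\hat a=l_i),\qquad x_i^{\mathrm t}v\le0\ \ (x_i^{\mathrm t}\hat a=u_i),\tag{12}$$
*where the inequalities refer to grouped indices.*

**Proof.** Let $W=\{s,\dots,s'-1\}$. The Cauchy–Schwarz inequality and Theorem 1(a) give
$$F(W)^2\le m\sum_{k\in W}\|d^k\|^2\le m\big(e(y^s)^2-e(y^{s'})^2\big).$$
By Theorem 2,
$$L(W)^2\le mA^2\big(e(y^s)^2-e(y^{s'})^2\big).\tag{13}$$
In view of (6), the left side of (11) is at most $A\sqrt m\,e(y^k)$.

Suppose that $W$ is a sweep, and let $k_i$ be the last step of $W$ at which $i\in I^g$ is updated. Then $y_i^{s'}=g_i(x_i^{\mathrm t}a_{k_i})$ and $\|a_{k_i}-a_{s'}\|\le L(W)$. Lemma 1(b) gives
$$e(y^{s'})^2\le m\lambda^{-1}L(W)^2.$$
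Combining this with (13), we obtain
$$e(y^{s'})\le\theta\,e(y^s),\qquad\theta=\Big(1+\frac\lambda{m^2A^2}\Big)^{-1/2}.$$
Since $e(y^k)$ is nonincreasing, (a) follows with $C=A\sqrt m$.

For a fair schedule, the time of the latest update of each grouped index tends to infinity. Continuity of $g_i$ gives $y^k\to z(a_\infty)$, and the OLS step gives $a_\infty=T(a_\infty)$. This proves (b).

Every equilibrium $\beta$ is the limit of the constant trajectory with $y^0=z(\beta)$. Hence the limit is unique exactly when $\mathcal A=\{\hat a\}$. By Theorem 1(c), system (12) describes the feasible directions of the polyhedron $\mathcal A$ at $\hat a$, which proves (c). □

**Remarks.** (i) The rank condition forces $v=0$ in (12). Taking $J_k=I^g$, we recover [15, Theorem 3].

(ii) Uniqueness does not require exact observations. Suppose that any $m$ rows of $X$ are independent and that no $\beta$ satisfies $X\beta\in\mathcal Z$. Then $\hat r\ne0$ and $X^{\mathrm t}\hat r=0$, so $\hat r$ has more than $m$ nonzero components. The equations in (12) again force $v=0$.

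(iii) The theorem covers every least squares problem with bounded variables. To minimise $\|Ey-c\|^2$ on a box, scale so that $\|E\|<1$. Take $(\mathrm{Id}-E^{\mathrm t}E)^{1/2}$ as the grouped rows, $E$ as the nongrouped rows, and $(\mathrm{Id}-EE^{\mathrm t})^{-1/2}c$ as the exact responses. The grouped fitted values are then $y-E^{\mathrm t}(Ey-c)$, and $y\mapsto a$ is an affine bijection. Thus the projected block gradient method with this step has finite length in any order, whatever the rank of $E$. In any fair order it converges to a solution.

## 5. Alternative imputation rules

Under the rank condition, the piecewise linear form of the modal rule is not needed.

**Theorem 4.** *Assume the rank condition. For $i\in I^g$, replace $g_i$ by any nondecreasing 1-Lipschitz function on $\mathbb R$, and start from $y^0=z(\beta)$ for any $\beta$. Then $T$ has a unique fixed point. Theorem 2 and Theorem 3(a),(b) hold with the same constants, with $\Phi$ and $e$ defined by the functions $\varphi_i$ below.*

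**Proof.** By Moreau's characterisation [13], a 1-Lipschitz gradient of a convex function is a proximal map. Thus there is a proper, lower semicontinuous, convex $\varphi_i$ such that $\mu-g_i(\mu)\in\partial\varphi_i(g_i(\mu))$ for all $\mu$. Let $\mathcal Z$ be the set where the resulting $\Phi$ is finite. Inequality (4) remains valid.

The rank condition gives (5) for every $v$ supported in $I^g$. Hence $\Phi$ is strongly convex on each $\mathcal Z_J(y)$ and has a unique minimiser there. The proofs of Theorem 1(a),(b), Lemmas 1–3, Theorem 2 and Theorem 3(a),(b) used the special form of $\varphi_i$ only for the existence of minimisers and for (5). They therefore apply unchanged. Uniqueness of the fixed point follows from Theorem 1(b). □

**Corollary 2.** *Assume the rank condition, and let $f$ be positive and log-concave. Then Theorem 4 applies to imputation by conditional means or conditional medians.*

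**Proof.** We use the classical likelihood ratio argument. The densities proportional to $f(z-\mu)$ on $(l_i,u_i]$ have monotone likelihood ratio, so they increase stochastically with $\mu$. Hence $g_i(\mu)$ is nondecreasing. The law of the error conditioned on $(l_i-\mu,u_i-\mu]$ decreases stochastically with $\mu$, so $g_i(\mu)-\mu$ is nonincreasing. Together, these facts show that $g_i$ is 1-Lipschitz. □

For normal errors of known variance, mean imputation under a schedule is the incremental EM algorithm of [14] for this model.

## 6. Some examples and a lower bound

Consider first the motorette data of [15, Section 6]. The rank condition holds, and the matrix denoted there by $B(2)$ is $B(I^g)$. Its eigenvalues are approximately $0.484$ and $0.794$, so $\tau\approx0.794$. Every fair schedule leads to the equilibrium reported there, approximately $(-5.2250,\,3.8868)^{\mathrm t}$. Replicating the sample any number of times leaves $m$ and $\tau$, and hence $C$ and $\theta$, unchanged. This remains so if the observations are updated one at a time.

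The second example has no exact data. Take $x_1=x_2=1$, $C_1=[0,2]$, $C_2=[1,3]$ and $y^0=(0,3)^{\mathrm t}$. Then $\tau=1/2$ and $\mathcal A=[1,2]$. Simultaneous updating gives $a_k=3/2$ for all $k$. If instead $J_0=\{1\}$ and $J_k=\{1,2\}$ afterwards, then $a_k=2+2^{-k-1}$ for $k\ge1$. The estimate leaves $\mathcal A$ and converges to a different equilibrium.

Finally, we examine the role of $m$. Under the rank condition, simultaneous updating has length at most $e(y^0)/(1-\tau)$ in every dimension, by contraction and Theorem 1(a). Arbitrary schedules behave very differently.

**Theorem 5.** *Let $0<\tau_0<1$, and let $b\ge64/\tau_0^2$ be a power of two. For every $q\ge1$ there are a sample satisfying the rank condition, with $m=bq$ and $\tau\le\tau_0$, an initial vector with $e(y^0)\le1$, and a fair schedule such that the modal algorithm satisfies*
$$\sum_k\|X(a_{k+1}-a_k)\|\ge2^{q-3}\sqrt{\tau_0}.$$

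**Proof.** Let $H$ be the normalised Sylvester–Hadamard matrix of order $b$. It is symmetric and orthogonal, with entries $\pm b^{-1/2}$. Let $P$ be block tridiagonal, with $q$ diagonal blocks $(\tau_0/2)\mathrm{Id}$ and adjacent blocks $(\tau_0/4)H$. Its eigenvalues lie in $[0,\tau_0]$.

Take $P^{1/2}$ as the grouped rows, $(\mathrm{Id}-P)^{1/2}$ as the nongrouped rows, and zero exact responses. For the moment, let all grouping intervals be $\mathbb R$. If $y$ denotes the grouped components, an update is $y_i\leftarrow(Py)_i$. Moreover, $e(y)^2=y^{\mathrm t}(\mathrm{Id}-P)y$ and each grouped leverage equals $\tau_0/2$.

Divide $y$ into blocks $y^{(1)},\dots,y^{(q)}$. Let $S_jy$ minimise $\Phi$ with the first $j$ blocks fixed, so that $S_0y=0$ and $S_qy=y$. Block elimination shows that, for $j\ge1$, the range of $S_j$ is
$$E_j=\{y:\ y^{(l+1)}=\kappa_lHy^{(l)}\text{ for }j\le l<q\},$$
where
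$$\kappa_q=0,\qquad\kappa_{l-1}=\frac{\tau_0}{4-2\tau_0-\tau_0\kappa_l}\in[\tau_0/4,1).$$

Let $\Lambda_j(y)$ be the supremum of the sum of the absolute changes over all finite sequences of single updates which start at $y$ and use only blocks $j,\dots,q$. As a supremum of continuous functions, $\Lambda_j$ is lower semicontinuous. We prove by downward induction that
$$\Lambda_j(y)\ge2^{q-j}\big\|(y-S_{j-1}y)^{(j)}\big\|_1,\qquad y\in E_j.\tag{14}$$

Update one coordinate of block $j$ of $y\in E_j$. Let $\Delta$ be its change and $y'$ the resulting vector. We claim that
$$\Lambda_j(y)\ge2^{q-j}|\Delta|+\Lambda_j(S_jy').\tag{15}$$
This is immediate for $j=q$. If $j<q$, then $y'\in E_{j+1}$ and
$$\big\|(y'-S_jy')^{(j+1)}\big\|_1=\kappa_j\sqrt b\,|\Delta|\ge2|\Delta|.$$
By induction, $\Lambda_{j+1}(y')\ge2^{q-j}|\Delta|$. Follow a sequence of updates whose sum nearly reaches this bound, and then update the coordinates of blocks $j+1,\dots,q$ cyclically. By Theorem 3, with the fixed coordinates regarded as exact data, the state tends to $S_jy'$. Lower semicontinuity gives (15).

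On $E_j$, updating a coordinate of block $j$ multiplies its deviation from $S_{j-1}y$ by $\tau_0/2+\tau_0\kappa_j/4\in(0,1)$. Applying (15) repeatedly, with the coordinates of block $j$ taken cyclically, therefore proves (14).

Let $y^0$ be the image under $S_1$ of the first coordinate vector. Then $e(y^0)\le1$ and $\Lambda_1(y^0)\ge2^{q-1}$. Some finite sequence of updates thus has absolute changes adding up to at least $2^{q-2}$. A change $\Delta$ moves the estimate by $\sqrt{\tau_0/2}\,|\Delta|$, so any fair continuation gives the stated bound.

Along this trajectory $\|y^k\|^2\le(1-\tau_0)^{-1}$. Sufficiently wide bounded grouping intervals therefore produce the same trajectory. □

## 7. Concluding remarks

For every design of full column rank, modal imputation followed by least squares converges in any order of updating, and it reaches an equilibrium in the limit whenever the order is fair. The rank condition of [15] is one sufficient condition for uniqueness of that limit, and (12) gives the exact criterion. The length of the trajectory and the rate per sweep are controlled by $m$ and $\tau$ alone.

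The constants are not sharp. Our bound for $C$ is doubly exponential in $m/(1-\tau)^2$, whereas Theorem 5 gives a single exponential lower bound in $m$. Without the rank condition, $\tau$ may itself approach one as the sample grows. Each update is assumed to use the current estimate, so communication delays are not covered. For the general rules of Section 5, we leave open whether finite length holds without the rank condition whenever an equilibrium exists.
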